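# Polynomial-time Neural Deconvolution under a Hemisphere or Low-degree Sign Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a sparse measure be recovered in polynomial time when its moments are the outputs of a neural network on random inputs? Daneshmand and Bach learned a planted zero-one network whose weights lie on a half-circle. In higher dimension, they turned to designed moments. We prove recovery from uniform random inputs in every dimension $d$, for $n$ equally weighted particles that lie in an unknown hemisphere with margin $\eta$. An $\epsilon$-recovery takes $\mathrm{poly}(n,d,1/\epsilon,1/\eta)$ time and requires no separation.

The proof rests on a theorem for bias-free two-layer networks with Gaussian inputs, total absolute output weight at most one, and arbitrary width. Suppose that the output signs agree, with margin $\eta$, with an unknown homogeneous polynomial of degree $D$ in the hidden weights. Then the network can be learned, improperly, in time $(d/\epsilon)^{O(D+1)}\eta^{-O(1)}$. This holds for zero-one and sigmoid activations when $D$ is odd, and for ReLU when $D$ is even. For zero-one networks, correlational algorithms need both the margin and an exponent linear in $D$. Our algorithms are spectral, and the absolute constants in their exponents are very large.

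## 1 Introduction

**Neural deconvolution.** Let $\mu$ be a measure on the unit sphere $S_{d-1}$, with $d\ge2$, and let $\varphi:\mathbb R\to\mathbb R$ be an activation. They define the two-layer network

$$f_\mu(x)=\int\varphi(w^\top x)\,d\mu(w).$$

Each value $f_\mu(x)$ is a generalized moment of $\mu$. We observe these moments at random inputs $x$, possibly with noise, and want to approximate $f_\mu$. When $\mu=\frac1n\sum_{i=1}^n\delta_{w_i}$, we also want the particles $w_i$.

**Designed moments.** Daneshmand and Bach [5] study the zero-one activation $\varphi(a)=\mathbf 1_{a>0}$. For $d=2$ and particles on a half-circle, they prove that gradient descent recovers $\mu$ in polynomial time. For $d>2$, they replace the network by Fourier moments of selected one-dimensional projections. Random inputs do not provide such moments directly, so the planted network problem is left open there. They also ask for polynomial-time approximation of $f_\mu$ when $\mu$ is not sparse. Polynomially many samples suffice for this task [3], and the difficulty is computational.

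**Positive networks.** For positive measures with $n$ atoms, Diakonikolas and Kane [7] learn $f_\mu$ at a cost polynomial in $n$ and $d$, but exponential in the Hermite degree needed to approximate $\varphi$. Their method requires nonzero even Hermite coefficients. Diakonikolas, Diakonikolas, Wang and Zarifis [6] and Zheng [14] recently obtained $\mathrm{poly}(n,d,1/\epsilon)$ time for positive ReLU networks, and [14] also treats arbitrary labels.

Zero-one and sigmoid activations are odd up to a constant. Their networks reveal no even moments of positive degree. Moreover, any negative neuron can be made positive by reversing its weight vector, at the cost of an additive constant. Positivity alone is therefore no help for these activations.

**Signed networks.** Arbitrary signs lead to correlational query lower bounds [8] and, with noisy labels, to cryptographic hardness [12]. Polynomial time is known when a fixed tensor power of the weights is well conditioned [2], which bounds the width by a power of $d$. It is also known for noiseless ReLU networks with a fixed number $r$ of negative neurons [15], with an exponent of order $r^2$ in $1/\epsilon$. We restrict neither the width nor the number of negative neurons. Instead, we measure a network by the degree of a polynomial that separates its positive neurons from its negative ones. The half-circle assumption of [5] corresponds to degree one.

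## 2 Main results

We observe independent pairs $(x,Y)$ with $x\sim N(0,I_d)$ and $\mathbb EY^4\le B^4$, where $B\ge1$. For functions, $\|\cdot\|$ is the Gaussian $L_2$ norm. The labels may have random noise and a systematic error

$$\beta:=\|\mathbb E[Y\mid x]-f_\mu\|.$$

For the zero-one activation, uniform inputs on the sphere reduce to this model after multiplication by an independent $\chi_d$ radius.

The *cost* of an algorithm counts samples and real arithmetic operations. Gaussian sampling and singular value decompositions are allowed at their usual polynomial cost. The algorithms know the Hermite coefficients of $\varphi$ and the scalar parameters in the statements. Throughout, $\epsilon\in(0,\frac12]$, $\eta\in(0,1]$, $\kappa\ge2$, and $C$ is a large absolute constant that may change between statements.

**Assumption $A_1(\eta)$.** The measure $\mu$ is a probability measure, and there is an unknown unit vector $e$ with $\langle e,w\rangle\ge\eta$ on its support.

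**Theorem 1.** *Let $\varphi$ be the zero-one activation. Suppose that $\mu=\frac1n\sum_i\delta_{w_i}$ obeys $A_1(\eta)$ and that $\beta\le(\epsilon\eta/(n\kappa))^C$. With probability at least $1-1/\kappa$, Algorithm 3 returns $v_1,\dots,v_n$ such that*

$$\min_\sigma\max_i\|v_i-w_{\sigma(i)}\|\le\epsilon,$$

*where $\sigma$ ranges over permutations. Its cost is at most $(ndB\kappa/(\epsilon\eta))^C$.*

The particles may be arbitrarily close or repeated, and $n$ may be much larger than $d$. To the best of our knowledge, this is the first such guarantee for zero-one networks. Its proof uses a result for general signed measures.

**Assumption $A_2(D,\eta)$.** The signed measure $\mu$ has $|\mu|(S_{d-1})\le1$. There is an unknown tensor $q\in(\mathbb R^d)^{\otimes D}$, of Frobenius norm at most one, such that

$$\langle q,w^{\otimes D}\rangle\,\frac{d\mu}{d|\mu|}(w)\ge\eta\qquad\text{for }|\mu|\text{-almost every }w.$$

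Probability measures obey $A_2(0,1)$, and $A_1(\eta)$ implies $A_2(1,\eta)$. For $D=2$, a quadric cone separates the two signs. If the matrix with columns $w_1^{\otimes D},\dots,w_n^{\otimes D}$ has $n$th singular value $s>0$, then every sign pattern is allowed, with $\eta=s/\sqrt n$.

Write $\varphi=\sum_l\varphi_lh_l$ in the orthonormal Hermite basis, and set

$$\gamma(K):=\min_{1\le k\le K}|\varphi_{2k+D}|.$$

**Theorem 2.** *Suppose that $\|\varphi\|\le1$ and that $\mu$ obeys $A_2(D,\eta)$. Let $L\ge1$ be an integer with $\sum_{l>L}\varphi_l^2\le\epsilon^2$ and $\gamma(L)>0$, and suppose that $\beta\le\gamma(L)(\epsilon\eta)^C$. With probability at least $1-1/\kappa$, one can compute a function $\hat f$ with $\|\hat f-f_\mu\|\le C\epsilon$. Computing and evaluating $\hat f$ cost at most*

$$\left(\frac{d^{D+1}LB\kappa}{\gamma(L)\,\epsilon\,\eta}\right)^C.$$

The width does not appear, and $\mu$ may have a density. The tolerated error $\beta$ does not depend on $d$. The function $\hat f$ need not be a network.

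**Corollary 3.** *Let $\varphi$ be the zero-one activation or a logistic sigmoid of any positive slope, with $D$ odd, or let $\varphi$ be ReLU, with $D$ even. Suppose that $\mu$ obeys $A_2(D,\eta)$ and that $\beta\le(\epsilon^{D+1}\eta)^C$. Then $\|\hat f-f_\mu\|\le\epsilon$ can be achieved with probability at least $1-1/\kappa$, at cost*

$$(d/\epsilon)^{C(D+1)}(B\kappa/\eta)^C.$$

For $D=1$, this answers the function approximation question of [5] for measures on a hemisphere with margin. Our contribution concerns $D\ge1$. For ReLU with $D=0$, see [6, 14]. Appendix A proves lower bounds in $D$ and $\eta$ for correlational algorithms.

**Relation to earlier methods.** Compressing moment tensors one factor at a time is due to Liu and Li [13] and to Diakonikolas and Kane [7]. Refining a cover by localization or pruning appears in [14, 16], and combining a cover with local Hermite expansions appears in [9]. Rounding with products of Gaussian linear forms goes back to [4].

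The main new step is Lemma 6. It compresses the moments of the unobserved measure $|\mu|$ using only moments of $\mu$, without finding $q$ and without a rank assumption. Lemma 7 then extracts directions from an arbitrary tensor, so the rounding needs no positivity either.

## 3 Background

**Tensors and polynomials.** Tensors carry the Frobenius norm. A homogeneous polynomial $p$ of degree $l$ carries the norm of its symmetric coefficient tensor. Thus the monomials $w^\alpha$ are orthogonal with squared norms $\alpha!/l!$, and $\langle p,\langle w,\cdot\rangle^l\rangle=p(w)$. If $p(w)=\langle T,w^{\otimes l}\rangle$ for any tensor $T$, then $\|p\|\le\|T\|$.

For a unit vector $c$, let $P_c=I-cc^\top$. For nonzero vectors $v,w$, let $\operatorname{dist}(v,w)$ be the sine of their angle. This is a metric on lines, since it equals $\|vv^\top-ww^\top\|_{\rm op}$ for unit vectors. We write

$$\operatorname{Cap}(w,r)=\{v\in S_{d-1}:\operatorname{dist}(v,w)\le r\}.$$

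**Hermite moments.** For $p$ homogeneous of degree $l$, define

$$Hp(x)=\frac{1}{\sqrt{l!}}\,\mathbb E_g\,p(x+\mathrm ig),\qquad g\sim N(0,I_d).$$

This map replaces $x^\alpha$ by $\mathrm{He}_\alpha(x)/\sqrt{l!}$, where $\mathrm{He}_\alpha$ is the monic Hermite polynomial. Hence it is an isometry, and different degrees have orthogonal images. For unit $w$, it sends $\langle w,\cdot\rangle^l$ to $h_l(\langle w,\cdot\rangle)$. With $F_l=\int\langle w,\cdot\rangle^l\,d\mu(w)$, we obtain

$$f_\mu=\sum_l\varphi_l\,HF_l,\qquad \mathbb E[f_\mu\,Hp]=\varphi_l\int p\,d\mu.\tag{1}$$

**The high-degree challenge.** We need degrees polynomial in $1/\epsilon$. Estimating $Hp$ by sampling $g$ can have variance exponential in the degree. This is avoided when most of the degree lies in one known direction. Call $p$ *$(c,k)$-local* if $p(w)=\langle c,w\rangle^{l-k}\tilde p(w)$, where $\tilde p$ is homogeneous of degree $k$ and is given by an arithmetic circuit.

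**Lemma 4** (Local estimation).

*(a) For a $(c,k)$-local $p$, there is a function $G(x,g)$ with $\mathbb E_gG=Hp(x)$ and $\mathbb E_{x,g}G^2\le2^k\|p\|^2$. It can be evaluated at cost polynomial in $l$, $d$ and the circuit size.*

*(b) Let $p_j(w)=\langle T_j,w^{\otimes l}\rangle$, $1\le j\le m$, be $(c,k)$-local, with orthonormal tensors $T_j$. Suppose that $\varphi_l\ne0$ and $\beta\le|\varphi_l|\tau/4$, where $\tau\in(0,1)$. Then $(\int p_j\,d\mu)_{j\le m}$ can be estimated to Euclidean error $\tau$ with probability at least $1-1/\kappa$. The cost is polynomial in $m,2^k,l,d,B,\kappa,1/\tau,1/|\varphi_l|$ and the circuit sizes.*

Proofs that are not given in the main text are in the Appendix. Every call to Lemma 4(b) uses fresh samples.

## 4 Local moments

**Magnification.** Fix a unit vector $c$ and an integer $\Lambda\ge1$. Define an isometry $V:\mathbb R^d\to(\mathbb R^d)^{\otimes\Lambda}$ by

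$$Vc=c^{\otimes\Lambda},\qquad Vu=\Lambda^{-1/2}\sum_{j=1}^\Lambda c^{\otimes(j-1)}\otimes u\otimes c^{\otimes(\Lambda-j)}\quad(u\perp c).$$

For $w=sc+u$ with $u\perp c$, set

$$Z(w)=V^\top w^{\otimes\Lambda}=s^{\Lambda-1}(sc+\sqrt\Lambda\,u),\qquad M=cc^\top+\Lambda^{-1/2}P_c.$$

The map $Z$ enlarges small angles around $c$ by about $\sqrt\Lambda$. The matrix $M$ restores the direction, since $MZ(w)=s^{\Lambda-1}w$. We have $\|Z(w)\|\le1$ on the sphere. For $\Lambda=1$, both maps are the identity.

**Lemma 5.** *(a) For unit $w$, we have $\|w^{\otimes\Lambda}-VZ(w)\|^2\le\frac12\Lambda^2\operatorname{dist}(w,c)^4$.*

*(b) If $b,z$ are within distance $\frac12$ of $c$, then $\operatorname{dist}(Mb,Mz)\le2\Lambda^{-1/2}\operatorname{dist}(b,z)$.*

*Proof.* The left side in (a) is $1-s^{2\Lambda}-\Lambda s^{2\Lambda-2}\|u\|^2$. This is the probability of at least two successes in $\Lambda$ trials of probability $\|u\|^2$, so it is at most $\binom\Lambda2\|u\|^4$. For (b), normalize $b$ and $z$. The singular values of $M$ give $\|Mb\wedge Mz\|\le\Lambda^{-1/2}\|b\wedge z\|$. Also, $\|Mb\|\|Mz\|\ge|\langle b,c\rangle\langle z,c\rangle|\ge\frac34$. ∎

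**Compression.** Algorithm 1 builds small subspaces for the moments of $Z(w)$. It stores $Q_k$ through the factors $W_1,\dots,W_k$. Applying $Q_k$ to a tensor product of $k$ vectors then takes $k$ matrix-vector products.

> **Algorithm 1** Moment compression
>
> **Require:** $c$, $\Lambda$, an order $K$, and a precision $\tau\in(0,1)$.
>
> Set $Q_0=1$. For $k=1,\dots,K$:
> 1. Let $y_k(w)=(Q_{k-1}\otimes I_d)Z(w)^{\otimes k}$.
> 2. Use Lemma 4(b) to estimate $A_k=\int y_k(w)\,(y_k(w)\otimes w^{\otimes D})^\top d\mu(w)$ to Frobenius error $\tau$.
> 3. Let the rows of $W_k$ be the left singular vectors of the estimate with singular value above $2\tau$.
> 4. Set $Q_k=W_k(Q_{k-1}\otimes I_d)$.
>
> **Return** $Q_0,\dots,Q_K$.

**Lemma 6** (Compression without the signs). *Suppose that $A_2(D,\eta)$ holds, $\gamma(K\Lambda)>0$, and $\beta\le\gamma(K\Lambda)\tau/4$. With probability at least $1-1/\kappa$, each $Q_k$ has at most $1/\tau$ rows, these rows are orthonormal, and*

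$$\Big\|(I-Q_k^\top Q_k)\int\psi(w)Z(w)^{\otimes k}\,d|\mu|(w)\Big\|^2\le\frac{3K\tau}{\eta}\tag{2}$$

*for all $k\le K$ and all measurable $\psi$ with $|\psi|\le1$. The cost is polynomial in $d^{D+1},2^K,\Lambda,B,\kappa,1/\tau$ and $1/\gamma(K\Lambda)$.*

The idea is that contracting $A_k$ with $q$ gives a positive semidefinite matrix. Keeping the last $D$ indices free accounts for every possible $q$ at once.

## 5 Covering the heavy caps

The subspaces above may contain many tensors unrelated to $\mu$. The next lemma shows that an inverse-polynomial correlation is enough to extract a direction.

**Lemma 7** (Random contraction). *Let $T\in(\mathbb R^d)^{\otimes t}$ and $z\in\mathbb R^d$ have unit norm, with $\langle T,z^{\otimes t}\rangle^2\ge\delta>0$. Suppose that $\alpha:=\sqrt{8\log(\mathrm e/\delta)/t}\le1$. For independent standard Gaussian vectors $g_1,\dots,g_t$, put*

$$b_k=T(g_1,\dots,g_{k-1},\,\cdot\,,g_{k+1},\dots,g_t)\in\mathbb R^d.$$

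*With probability at least $\delta^42^{-16t}$, some $b_k$ is nonzero and satisfies $\operatorname{dist}(b_k,z)\le\alpha$.*

Fix a mass $a\in(0,\frac12]$. Call $w\in S_{d-1}$ *$r$-heavy* if $|\mu|(\operatorname{Cap}(w,r))\ge a$. Set

$$\rho=2^{-12},\qquad \ell=\log\frac4{a\eta},\qquad\Lambda_j=4^j,\qquad R_j=\rho2^{-j},\qquad r_j=\rho R_j.$$

Let $t$ be the smallest even integer with $t\ge\ell/\rho^4$, and put

$$\tau=\frac{\eta\,\mathrm e^{-24\ell}}{12t},\qquad\delta=\frac{\mathrm e^{-49\ell}}{48t}.$$

Since $t=O(\ell)$, the quantities $2^t$, $1/\tau$ and $1/\delta$ are polynomial in $1/(a\eta)$.

> **Algorithm 2** Multiscale cover
>
> **Require:** $a$ and a number of scales $J$.
>
> Let $\mathcal C_0$ consist of any one unit vector. For $j=0,\dots,J-1$:
> 1. For each $c\in\mathcal C_j$, run Algorithm 1 with $(c,\Lambda_j,t,\tau)$.
> 2. For each row of each resulting $Q_t$, repeat the experiment of Lemma 7 independently $\lceil\delta^{-4}2^{16t}\log(2J\kappa/a)\rceil$ times. Every nonzero $b_k$ gives a candidate $Mb_k/\|Mb_k\|$.
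> 3. Set $\vartheta=R_j/40$ and $m=\lceil\ell/\vartheta^2\rceil$. For each candidate $v$, estimate $S(v)=\int\langle v,w\rangle^{2m}w^{\otimes D}d\mu(w)$ to error $\mathrm e^{-3\ell}$. Keep $v$ if the estimate has norm at least $3\mathrm e^{-3\ell}$.
> 4. Let $\mathcal C_{j+1}$ be a maximal set of kept candidates with pairwise distances above $4\vartheta$.
>
> **Return** $\mathcal C_1,\dots,\mathcal C_J$.

**Theorem 8.** *Suppose that $A_2(D,\eta)$ holds, $\gamma:=\gamma(t\Lambda_J)>0$, and $\beta\le\gamma\cdot(a\eta)^C$. With probability at least $1-1/\kappa$, for every $1\le j\le J$, the list $\mathcal C_j$ has at most $\mathrm e^{3\ell}$ elements and every $r_j$-heavy point is within distance $R_j$ of it. The cost is at most $(d^{D+1}4^JB\kappa/(\gamma a\eta))^C$.*

## 6 Polynomial-time deconvolution

### 6.1 Function approximation

Take $a=\epsilon^2$, and define $\tau'$ by

$$\mathrm e^{3\ell}(t+1)\,\mathrm e^{4t}\sqrt{3t\tau'/\eta}=\epsilon.$$

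Then $1/\tau'$ is polynomial in $1/(\epsilon\eta)$. If $L\ge8t$, run Algorithm 2 with the largest $J$ such that $2t\Lambda_J\le L$. For each $l\le L$, we construct a dictionary $\mathcal D_l$ of polynomials of degree $l$.

- **Low degrees, $l<8t$.** Run Algorithm 1 with any $c$, with $\Lambda=1$, order $\min\{L,8t\}$ and precision $\tau'$. Let $\mathcal D_l$ consist of the polynomials $\langle T,x^{\otimes l}\rangle$, where $T$ is a row of $Q_l$.
- **High degrees, $l\ge8t$.** Choose $j\ge1$ with $2t\Lambda_j\le l<8t\Lambda_j$. For each $c\in\mathcal C_j$, run Algorithm 1 with $(c,\Lambda_j,t,\tau')$. For each $0\le k\le t$ and each row $T$ of $Q_k$, include
$$U_{c,k}T(x):=\binom lk^{1/2}\langle c,x\rangle^{l-k}\langle T,(P_cx)^{\otimes k}\rangle.$$

Each $U_{c,k}$ is a contraction. Thus every dictionary element has norm at most one, and it is $(c,k)$-local with $k\le8t$.

**Lemma 9.** *When the conclusions of Lemma 6 and Theorem 8 hold for these calls, each $F_l$ with $l\le L$ is within $4\epsilon$ of a linear combination of $\mathcal D_l$. The coefficients can be taken at most $\mathrm e^{4t}$ in absolute value.*

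Theorem 2 follows by least squares on the Hermite images of the dictionaries, as shown in Appendix D.

### 6.2 Particle recovery

The cover locates the particles up to sign, but does not give their multiplicities. Once $f_\mu$ has been learned, we can evaluate it along a random circle. On that circle, the problem becomes the two-dimensional one of [5].

For independent standard Gaussian vectors $g_1,g_2$, define the phase

$$\omega(w)=\arg(\langle w,g_1\rangle+\mathrm i\langle w,g_2\rangle).$$

Differences of phases are measured on the circle $\mathbb R/2\pi\mathbb Z$.

**Lemma 10.** *Let $u,v$ be unit vectors at angle $\theta\in[0,\pi]$, and let $\Gamma\ge2$. With probability at least $1-6\Gamma^{-2/3}$,*

$$\theta/\Gamma\le|\omega(u)-\omega(v)|\le\Gamma\theta.\tag{3}$$

> **Algorithm 3** Neural deconvolution
>
> **Require:** $n,\epsilon,\eta,\kappa$.
>
> Set $n'=2n+2(8n/\eta)^3$, $\Gamma=(24\kappa n'^2)^{3/2}$, $N=\lceil8\pi\Gamma/(\epsilon\eta)\rceil$ and $\lambda=2\pi/N$.
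> 1. Run Algorithm 2 with $D=1$, $a=1/(2n)$ and the smallest $J\ge1$ such that $R_J\le\epsilon/(4\Gamma^2)$.
> 2. Use Corollary 3 to compute $\hat f$ with $\|\hat f-f_\mu\|^2\le1/(16n^2N\kappa)$.
> 3. Draw $g_1,g_2$ and set $x_k=g_1\cos k\lambda+g_2\sin k\lambda$. Round $n\hat f(x_k)$ to the nearest integer $n_k$.
> 4. For each $0\le k<N$ with $n_{k+1}>n_k$, find the element of $\mathcal C_J\cup(-\mathcal C_J)$ whose phase is closest to $(k+\frac12)\lambda+\frac\pi2$. Output it $n_{k+1}-n_k$ times.

Steps 1 and 2 are each run with failure probability $1/(4\kappa)$. The hemisphere condition prevents the upward and downward jumps along the circle from cancelling. Appendix D completes the proof of Theorem 1.

## 7 Standard activations

*Proof of Corollary 3.* Let $s_l$ be the Hermite coefficients of the zero-one activation. Two standard Gaussians with correlation $r$ are both positive with probability

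$$\sum_ls_l^2r^l=\frac14+\frac{\arcsin r}{2\pi}.$$

Hence $s_l=0$ for even $l\ge2$. For $l=2k+1$,

$$\frac1{2\pi l^2}\le s_l^2=\frac{1}{2\pi l}\binom{2k}k4^{-k}\le\frac1{2\pi l^{3/2}}.$$

We may therefore take $L=\lceil\epsilon^{-4}\rceil$. For odd $D$ and every $K$, we have $\gamma(K)\ge1/(3(2K+D))$.

For ReLU, integration by parts gives $\varphi_l=s_{l-1}/\sqrt l$ for $l\ge1$. The same $L$ works, and $\gamma(L)\ge\frac13(2L+D)^{-3/2}$ for even $D$.

The logistic distribution is a scale mixture of centered Gaussians [1]. So, for every slope, the sigmoid has the form

$$\varphi(a)=\mathbb P\big(\xi a+\sqrt{1-\xi^2}\,g>0\big),$$

where $\xi\in(0,1)$ is random and $g$ is an independent standard Gaussian. Mehler's formula gives $\varphi_l=s_lm_l$, where $m_l=\mathbb E\xi^l$ is decreasing in $l$.

Let $L\ge0$ be the smallest integer such that $L\ge\epsilon^{-4}$ or $m_{L+1}\le\epsilon$. In either case, $\sum_{l>L}\varphi_l^2\le\epsilon^2$. If $L=0$, then $f_\mu$ is within $\epsilon$ of a constant, and averaging the labels suffices. Otherwise $m_L>\epsilon$, and Jensen's inequality gives

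$$m_{2L+D}\ge m_L^{(2L+D)/L}\ge\epsilon^{D+2}.$$

In all three cases, $L$ is polynomial in $1/\epsilon$ and $\gamma(L)\ge\epsilon^{O(D+1)}$. Apply Theorem 2 with $\epsilon$ divided by an absolute constant. ∎

## 8 Discussion

With a margin, the half-circle condition of [5] leads to polynomial-time recovery in every dimension, without designed moments. It is the first level of a hierarchy of tractable sign patterns.

**Gradient descent.** Our results do not show that particle gradient descent converges in polynomial time under $A_1(\eta)$ when $d>2$. We leave this question open.

**The exponent.** The choice $\rho=2^{-12}$ simplifies the estimates, but it makes $C$ far too large for an implementation. The results establish polynomial complexity, and a practical algorithm would need further ideas.

# Appendix

## A Necessity of the margin and of the exponent

A *correlational query* with tolerance $\tau$ specifies a function $g$ with $\|g\|\le1$. It receives $\mathbb E[f_\mu g]$ up to an adversarial error of at most $\tau$. The following bound adapts the hidden-plane construction of [8].

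Let $n\ge3$ be odd, let $d\ge3$, and let $(e,u,u')$ be a uniformly random orthonormal triple. Put

$$u_i=u\cos\frac{2\pi i}n+u'\sin\frac{2\pi i}n,\qquad\mu_\theta=\frac1n\sum_{i=1}^n\delta_{\theta e+\sqrt{1-\theta^2}\,u_i}.$$

For $\theta>0$, the measure $\mu_\theta$ obeys $A_1(\theta)$. The measure $\mu_0$ obeys $A_2(n,2^{-n/2})$, with $q=2^{-n/2}\operatorname{Re}(u+\mathrm iu')^{\otimes n}$.

**Proposition 11.** *Let $\varphi$ be the zero-one activation, $0<\tau\le1/(8n)$, and $0\le\theta\le\tau^2/2$. For suitable valid answers, any algorithm making $m$ correlational queries learns $f_{\mu_\theta}$ to error $1/(4n)$ with probability at most*

$$4(m+1)\,\tau^{-2}(2n/d)^{n/2}.$$

*Proof.* Set $F=f_{\mu_0}-\frac12$. Since $n$ is odd, $|F|\ge1/(2n)$ pointwise. Tilting the particles changes the network by at most $\sqrt{\arcsin(\theta)/\pi}\le\tau/2$ in norm.

The odd moments of a regular $n$-gon vanish below degree $n$. Thus $F$ has no Hermite component of degree below $n$. For an independent copy $\tilde F$, equation (1) gives

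$$|\langle F,\tilde F\rangle|\le n^{-2}\sum_{i,j}|\langle u_i,\tilde u_j\rangle|^n.$$

For any fixed $g$ with $\|g\|\le1$, it follows that

$$\mathbb E\langle F,g\rangle^2\le\|\mathbb E[F\otimes F]\|_{\rm HS}=\big(\mathbb E\langle F,\tilde F\rangle^2\big)^{1/2}\le\big(\mathbb E\langle u,\tilde u\rangle^{2n}\big)^{1/2}\le(2n/d)^{n/2}.$$

Fix the randomness of the algorithm, and answer as if the target were the constant $\frac12$. This fixes queries $g_1,\dots,g_m$ and an output $\hat f$. Let $g_{m+1}$ be the normalization of $\hat f-\frac12$, or zero if that function vanishes.

By Markov's inequality, all $|\langle F,g_j\rangle|$ are at most $\tau/2$, except with the stated probability. In that case the answers are valid for $f_{\mu_\theta}$, and $\|\hat f-f_{\mu_\theta}\|\ge\|F\|-\tau>1/(4n)$. ∎

For fixed odd $D=n\ge3$, learning with constant success probability thus requires $(m+1)/\tau^2\ge d^{\Omega(D)}$. Conversely, our algorithm uses labels only through correlational queries until the final regression. That regression can be replaced by one query per element of an orthonormal basis of the feature space. Hence the optimal exponent in this model is $\Theta(D)$.

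Taking $\theta=\eta$ and $n$ large shows that the margin is also needed. Polynomially many queries of inverse-polynomial tolerance $\tau\ge\sqrt{2\eta}$ do not suffice under $A_1(\eta)$.

## B Estimation and compression of moments

**Proof of Lemma 4.** (a) For $u\perp c$, expand $p(sc+u)=\sum_{j\le k}s^{l-j}p^{(j)}(u)$, with $p^{(j)}$ homogeneous of degree $j$. Orthogonality of monomials gives

$$\|p\|^2=\sum_j\binom lj^{-1}\|p^{(j)}\|^2.$$

Define

$$G(x,g)=\frac1{\sqrt{l!}}\sum_{j\le k}\mathrm{He}_{l-j}(\langle c,x\rangle)\operatorname{Re}p^{(j)}\big(P_c(x+\mathrm ig)\big).$$

Then $\mathbb E_gG=Hp(x)$. The values $p^{(j)}(u)$ are the coefficients of the univariate polynomial $s\mapsto\tilde p(sc+u)$, so interpolation computes them.

Monomials are orthogonal under the complex Gaussian law, which gives

$$\mathbb E\big|p^{(j)}(P_c(x+\mathrm ig))\big|^2=2^jj!\,\|p^{(j)}\|^2.$$

The Hermite factors are independent of these variables and mutually orthogonal. Therefore

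$$\mathbb EG^2\le\sum_j\frac{(l-j)!\,2^jj!}{l!}\|p^{(j)}\|^2\le2^k\|p\|^2.$$

(b) Clip $Y$ to $[-B',B']$ and call the result $Y'$. The fourth moment bound gives

$$\|\mathbb E[Y'\mid x]-f_\mu\|\le\beta+B^2/B'.\tag{4}$$

Take $B'=4B^2/(|\varphi_l|\tau)$, and average independent copies of $(Y'G_j/\varphi_l)_{j\le m}$.

For a unit vector $\xi\in\mathbb R^m$, orthonormality of the $T_j$ gives $\|H\sum_j\xi_jp_j\|\le1$. By (1) and (4), the bias of the estimate has Euclidean norm at most $\tau/2$. One copy has expected squared norm at most $mB'^22^k/\varphi_l^2$. Chebyshev's inequality concludes the proof. ∎

**Proof of Lemma 6.** The rows of $Q_k$ are orthonormal by induction. We have

$$y_k(w)=(Q_{k-1}\otimes I)(V^\top)^{\otimes k}w^{\otimes k\Lambda},$$

and the matrix in this formula has orthonormal rows. So the entries of $A_k$ are moments associated with orthonormal tensors of order $2k\Lambda+D$. The corresponding polynomials are $(c,2k+D)$-local, by the formula for $Z$. Lemma 4(b) therefore applies. We run each call with failure probability $1/(K\kappa)$ and assume that all calls succeed.

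Since $\|y_k(w)\|\le1$, the nuclear norm of $A_k$ is at most one. Thus $A_k$ has at most $1/\tau$ singular values above $\tau$. Its estimate has at most $1/\tau$ singular values above $2\tau$. This bounds the number of rows and the cost.

Let $E_k=I-W_k^\top W_k$. Then $\|E_kA_k\|_{\rm op}\le3\tau$. For a unit vector $\xi$ in the range of $E_k$, Assumption $A_2$ gives

$$\eta\int\langle\xi,y_k\rangle^2d|\mu|\le\int\langle\xi,y_k\rangle^2\langle q,w^{\otimes D}\rangle\,d\mu=\xi^\top A_k(\xi\otimes q)\le3\tau.$$

By Cauchy–Schwarz, every scalar function $\chi$ satisfies $\|\int\chi\,E_ky_k\,d|\mu|\|^2\le(3\tau/\eta)\int\chi^2d|\mu|$. Summing over coordinates extends this to tensor-valued $\chi$:

$$\Big\|\int E_ky_k\otimes\chi\,d|\mu|\Big\|^2\le\frac{3\tau}\eta\int\|\chi\|^2d|\mu|.\tag{5}$$

Set $\Pi_j=Q_j^\top Q_j$. Since $\Pi_j\preceq\Pi_{j-1}\otimes I$, the decomposition

$$I-\Pi_k=\sum_{j=1}^k(\Pi_{j-1}\otimes I-\Pi_j)\otimes I^{\otimes(k-j)}$$

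consists of mutually orthogonal projections. Moreover,

$$\Pi_{j-1}\otimes I-\Pi_j=(Q_{j-1}\otimes I)^\top E_j(Q_{j-1}\otimes I).$$

Apply (5) to the $j$th term with $\chi=\psi Z^{\otimes(k-j)}$. Summing over $j$ proves (2). ∎

## C Analysis of the cover

We use Gaussian hypercontractivity [11, Chapter 5]: a polynomial $P$ of degree at most $t$ in independent standard Gaussians satisfies $\|P\|_{L_8}\le7^{t/2}\|P\|_{L_2}$.

**Proof of Lemma 7.** It suffices to bound from below the probability that

$$X:=\sum_{k=1}^t\big(\alpha^2\|b_k\|^2-\|P_zb_k\|^2\big)$$

is positive. Let $\tilde{\mathbb E}$ denote expectation when the $g_j$ instead have covariance $I+\frac12zz^\top$.

For $S\subseteq\{1,\dots,t\}$, project $T$ by $P_z$ in the positions of $S$ and by $zz^\top$ in the other positions. Let $m_S$ be the squared norm of the result. Then $\sum_Sm_S=1$ and $m_\emptyset\ge\delta$. Put

$$\Omega=\sum_Sm_S(3/2)^{t-|S|}\ge\delta(3/2)^t,\qquad\pi_S=m_S(3/2)^{t-|S|}/\Omega.$$

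Jensen's inequality gives

$$(3/2)^{\mathbb E_\pi|S|}\le\mathbb E_\pi(3/2)^{|S|}=(3/2)^t/\Omega\le1/\delta,$$

so $\mathbb E_\pi|S|\le3\log(1/\delta)$. Independence of the $g_j$ yields

$$\tilde{\mathbb E}\|P_zb_k\|^2=\Omega\sum_{S\ni k}\pi_S,\qquad\tilde{\mathbb E}\langle z,b_k\rangle^2=\tfrac23\,\Omega\sum_{S\not\ni k}\pi_S.$$

Consequently,

$$\tilde{\mathbb E}X\ge\Omega\big(\tfrac23\alpha^2t-3\log(1/\delta)\big)\ge\Omega\ge\delta.$$

We now return to the standard Gaussian law. The likelihood ratio has second moment $(4/3)^{t/2}$. Also, $|X|\le\sum_k\|b_k\|^2$ and $\mathbb E\|b_k\|^2=1$. Hypercontractivity, applied to each coordinate of each $b_k$, gives $\|X\|_{L_4}\le t7^t\le14^t$. By Hölder's inequality,

$$\delta\le\tilde{\mathbb E}[X\mathbf 1_{X>0}]\le(4/3)^{t/4}\,14^t\,\mathbb P(X>0)^{1/4}\le16^t\,\mathbb P(X>0)^{1/4}.\qquad∎$$

**Proof of Theorem 8.** We analyze iteration $j$. For $j\ge1$, assume that the conclusion holds for $\mathcal C_j$. We first suppose that all moment estimates succeed.

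*Step 1: a finite set of targets.* Fix a maximal set $\mathcal N_j$ of $r_j$-heavy points with pairwise distances above $2r_j$. Their caps of radius $r_j$ are disjoint, so $|\mathcal N_j|\le1/a$. Every $r_j$-heavy point is within $2r_j$ of $\mathcal N_j$.

Fix $w_0\in\mathcal N_j$. If $j\ge1$, choose $c\in\mathcal C_j$ within $R_j$ of $w_0$. If $j=0$, take the only element of $\mathcal C_0$. Let $V,Z,M$ be the maps for $(c,\Lambda_j)$.

*Step 2: a correlated row.* Let $w\in\operatorname{Cap}(w_0,r_j)$. For $j\ge1$, we have $\operatorname{dist}(w,c)\le2R_j$ and $\Lambda_jR_j^2=\rho^2$. Lemma 5(a) then gives

$$\|w^{\otimes\Lambda_j}-VZ(w)\|^2\le8\rho^4.$$

For $j=0$, this residual is zero. The residuals are orthogonal to the range of $V$, so in both cases

$$|\langle Z(w),Z(w_0)\rangle|\ge|\langle w,w_0\rangle|^{\Lambda_j}-8\rho^4\ge1-\Lambda_jr_j^2-8\rho^4=1-9\rho^4.$$

Set $z=Z(w_0)/\|Z(w_0)\|$ and $T_0=\int_{\operatorname{Cap}(w_0,r_j)}Z(w)^{\otimes t}d|\mu|$. Since $t$ is even and $\rho^4t\le\ell+2\rho^4$,

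$$\langle T_0,z^{\otimes t}\rangle\ge a(1-9\rho^4)^t\ge a\,\mathrm e^{-10\rho^4t}\ge\mathrm e^{-12\ell}.$$

Lemma 6 gives $\|(I-Q_t^\top Q_t)T_0\|\le\frac12\mathrm e^{-12\ell}$. As $\|T_0\|\le1$, we get $\|Q_tz^{\otimes t}\|\ge\frac12\mathrm e^{-12\ell}$. There are at most $1/\tau$ rows, so one of them, $T$, satisfies

$$\langle T,z^{\otimes t}\rangle^2\ge\tfrac14\tau\,\mathrm e^{-24\ell}\ge\delta.$$

*Step 3: an accurate candidate.* We have $\log(\mathrm e/\delta)\le53\ell+\log t$ and $t\ge\rho^{-4}=2^{48}$. The angle in Lemma 7 therefore obeys

$$\alpha^2\le424\rho^4+8(\log t)/t\le700\rho^4,\qquad\text{so}\qquad\alpha\le\rho/100.$$

Except with probability $a/(2J\kappa)$, the repetitions produce a vector $b$ with $\operatorname{dist}(b,z)\le\alpha$.

For $j\ge1$, we have $\langle z,c\rangle^2\ge\langle w_0,c\rangle^{2\Lambda_j}\ge1-\rho^2$. Thus $b$ and $z$ are within $2\rho$ of $c$. Since $Mz$ is parallel to $w_0$, Lemma 5(b) shows that the candidate $v=Mb/\|Mb\|$ satisfies

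$$\operatorname{dist}(v,w_0)\le R_j/50.$$

For $j=0$, the same bound holds because $M=I$ and $z=w_0$.

*Step 4: pruning.* For this candidate, $\operatorname{Cap}(w_0,r_j)\subseteq\operatorname{Cap}(v,\vartheta)$. Hence

$$\|S(v)\|\ge\langle q,S(v)\rangle\ge\eta a(1-\vartheta^2)^m\ge\eta a\,\mathrm e^{-2\ell}=4\mathrm e^{-3\ell},$$

and $v$ is kept. Conversely, every kept candidate $v'$ satisfies

$$2\mathrm e^{-3\ell}\le\|S(v')\|\le|\mu|(\operatorname{Cap}(v',2\vartheta))+\mathrm e^{-4\ell}.$$

Its cap of radius $2\vartheta$ thus has mass at least $\mathrm e^{-3\ell}$. These caps are disjoint for the elements of $\mathcal C_{j+1}$, so $|\mathcal C_{j+1}|\le\mathrm e^{3\ell}$.

Every $r_{j+1}$-heavy point is $r_j$-heavy. By maximality of $\mathcal N_j$ and $\mathcal C_{j+1}$, its distance to $\mathcal C_{j+1}$ is at most

$$2r_j+R_j/50+4\vartheta\le R_j/2=R_{j+1}.$$

*Step 5: probability and cost.* There are at most $J/a$ targets in total. So Step 3 fails for one of them with probability at most $1/(2\kappa)$.

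The number of moment estimates is polynomial in $J$, $\kappa$ and $1/(a\eta)$. We share the remaining failure probability $1/(2\kappa)$ among them, and stop the algorithm if a size bound is violated. Since $m\le t\Lambda_j$, every estimate has degree $2k+D$ with $1\le k\le t\Lambda_J$. Every required precision is at least $(a\eta)^{O(1)}$. Lemmas 4 and 6 now give the stated tolerance and cost. ∎

## D Function approximation and particle recovery

**Proof of Lemma 9.** For $l<8t$, apply (2) with $\Lambda=1$ and $\psi=d\mu/d|\mu|$. The projection error is at most $\sqrt{24t\tau'/\eta}\le\epsilon$, and the coefficients are at most one in absolute value.

Now let $2t\Lambda_j\le l<8t\Lambda_j$ with $j\ge1$. Let $E$ be the closed set of $r_j$-heavy points. We approximate $F_l$ in three steps.

*Removing the light points.* We have $lr_j^2\ge2t\rho^4\ge2\ell$, and $\mathrm e^{-\ell}\le a=\epsilon^2$. Therefore

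$$\Big\|\int_{E^c}\langle w,\cdot\rangle^ld\mu\Big\|^2\le\int_{E^c}\int|\langle w,w'\rangle|^l\,d|\mu|(w')\,d|\mu|(w)\le a+\mathrm e^{-lr_j^2/2}\le2\epsilon^2.$$

*Truncating around the centers.* By Theorem 8, we can partition $E$ into measurable cells $E(c)\subseteq\operatorname{Cap}(c,R_j)$, for $c\in\mathcal C_j$. For $w=sc+u\in E(c)$, expand

$$\langle w,x\rangle^l=\sum_{k=0}^l\binom lks^{l-k}\langle c,x\rangle^{l-k}\langle u,x\rangle^k.$$

The terms are orthogonal. Their squared norms form the binomial law with parameters $l$ and $\|u\|^2$, whose mean is at most $lR_j^2\le8t\rho^2$. So the terms with $k>t$ have total squared norm at most

$$2^{-t}\mathrm e^{8t\rho^2}\le\mathrm e^{-\ell}\le\epsilon^2.$$

After integration over all cells, discarding these terms costs at most $\epsilon$.

*Compressing the remaining terms.* For $k\le t$, the $k$th term equals $\psi_k(w)\,U_{c,k}(Z(w)^{\otimes k})$, where

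$$\psi_k(w)=\binom lk^{1/2}\Lambda_j^{-k/2}s^{\,l-k\Lambda_j}.$$

The exponent of $s$ is nonnegative, so $\psi_k^2\le(l/\Lambda_j)^k/k!\le\mathrm e^{8t}$. The tensor $\int_{E(c)}\psi_kZ^{\otimes k}d\mu$ therefore has norm at most $\mathrm e^{4t}$. By (2), projecting it onto the rows of $Q_k$ changes it by at most $\mathrm e^{4t}\sqrt{3t\tau'/\eta}$.

There are at most $\mathrm e^{3\ell}(t+1)$ pairs $(c,k)$. By the choice of $\tau'$, these errors sum to at most $\epsilon$. The total error is at most $(\sqrt2+2)\epsilon\le4\epsilon$. Each coefficient is the inner product of a unit row with a tensor of norm at most $\mathrm e^{4t}$. ∎

We use the following case of [10, Theorem 11.3]. Suppose that $|Y'|\le B'$, and let $f'=\mathbb E[Y'\mid x]$. Perform least squares with $N$ samples over a fixed linear space $\mathcal F$ of dimension at most $m$, and clip the result to $[-B',B']$. For an absolute constant $C_0$, the clipped estimate satisfies

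$$\mathbb E\|\hat f-f'\|^2\le C_0B'^2\,\frac{m(1+\log N)}N+8\inf_{g\in\mathcal F}\|g-f'\|^2.\tag{6}$$

**Proof of Theorem 2.** Construct the dictionaries of Section 6.1 with total failure probability $0.01$. Every moment used has degree $2k+D$ with $1\le k\le L$. Every precision is at least $(\epsilon\eta)^{O(1)}$. Thus the assumption on $\beta$ suffices, and the construction has the stated cost. The total number $m$ of dictionary elements is at most $(L+1)(\epsilon\eta)^{-O(1)}$.

By (1), Lemma 9 and $\|F_l\|\le1$, some combination of the functions $Hp$ has squared distance to $f_\mu$ at most

$$16\epsilon^2\sum_{l\le L}\varphi_l^2+\sum_{l>L}\varphi_l^2\le17\epsilon^2.$$

Its coefficients are at most $\mathrm e^{4t}$ in absolute value.

To obtain computable features, draw Gaussian vectors $g_1,\dots,g_{N_0}$ once and keep them fixed. Replace each $Hp(x)$ by $N_0^{-1}\sum_iG(x,g_i)$, with $G$ from Lemma 4(a). The expected norm of the change in the above combination is at most $m\,\mathrm e^{4t}2^{4t}/\sqrt{N_0}$. A polynomially large $N_0$ makes this at most $\epsilon/100$. With probability at least $0.99$, the span $\mathcal F$ of the new features then contains a function within $6\epsilon$ of $f_\mu$.

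Take fresh samples and clip the labels at $B'=B^2/\epsilon$. By (4), $\|f'-f_\mu\|\le2\epsilon$. For polynomially large $N$, the right side of (6) is $O(\epsilon^2)$. Markov's inequality gives $\|\hat f-f_\mu\|\le C_1\epsilon$ with overall probability at least $0.9$, where $C_1$ is absolute.

Finally, repeat the procedure an odd number $K=O(\log\kappa)$ of times, and return the pointwise median. With probability at least $1-1/\kappa$, at least $3K/4$ runs succeed. At each $x$, at least half of all runs have error as large as that of the median, and at least $K/4$ of these runs are successful. So the squared error of the median is at most $4/K$ times the sum of the squared errors of the successful runs. Integrating gives error at most $2C_1\epsilon$. ∎

**Proof of Lemma 10.** The cases $\theta=0$ and $\theta=\pi$ are immediate. Otherwise, the phase difference has the law of

$$\Delta=\arg(\cos\theta+\xi\sin\theta),$$

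where $\xi$ is a ratio of independent standard complex Gaussians. The density of $\xi$ is $\pi^{-1}(1+|\xi|^2)^{-2}$.

For a uniform angle $a$, the vector $g_1\cos a+g_2\sin a$ is standard Gaussian. Its inner products with $u$ and $v$ have opposite signs with probability $\theta/\pi$. Conditionally on $g_1,g_2$, this probability is $|\Delta|/\pi$. Thus $\mathbb E|\Delta|=\theta$, and $\mathbb P(|\Delta|>\Gamma\theta)\le1/\Gamma$.

For the lower bound, first let $\theta\ge\pi/2$. The sector $\{|\arg|<\theta/\Gamma\}$ is a convex cone containing the positive axis, and $\cos\theta\le0$. So $|\Delta|<\theta/\Gamma$ forces $\xi$ into this sector. That event has probability at most $1/\Gamma$.

If $\theta<\pi/2$, then $\sin\theta\ge2\theta/\pi$. The event $|\Delta|<\theta/\Gamma$ now forces

$$|\operatorname{Im}\xi|\le\frac{\pi(1+|\xi|)}{2\Gamma}.$$

We have $\mathbb P(|\xi|>\Gamma^{1/3})\le\Gamma^{-2/3}$, and the density of $\operatorname{Im}\xi$ is at most $\frac12$. The event therefore has probability at most $(1+\pi)\Gamma^{-2/3}$. Adding the bounds for the two tails proves the lemma. ∎

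**Proof of Theorem 1.** Assumption $A_1(\eta)$ implies $A_2(1,\eta)$, and Section 7 gives $\gamma(K)\ge1/(3(2K+1))$. The quantities $\Gamma$, $N$ and $4^J$ are polynomial in $n\kappa/(\epsilon\eta)$ and independent of $d$. Hence Theorem 8 and Corollary 3 apply with the stated tolerance and cost. Steps 1 and 2 both succeed with probability at least $1-1/(2\kappa)$. Condition on their successful outputs.

The set $\{\pm w_i\}\cup\mathcal C_J\cup(-\mathcal C_J)$ has at most $n'$ elements. By Lemma 10, inequality (3) holds for all its pairs, except with probability $6n'^2\Gamma^{-2/3}=1/(4\kappa)$.

Each $x_k$ is standard Gaussian, and $nf_\mu$ takes integer values. By Markov's inequality, $n_k=nf_\mu(x_k)$ for all $k$, except with probability

$$4n^2N\|\hat f-f_\mu\|^2\le1/(4\kappa).$$

Assume that neither exception occurs.

Let $I_k$ be the arc $(k\lambda+\frac\pi2,(k+1)\lambda+\frac\pi2)$. Almost surely, none of the phases $\omega(\pm w_i)$ is an endpoint of such an arc. Along the circle $a\mapsto g_1\cos a+g_2\sin a$, neuron $i$ switches on at $\omega(w_i)-\frac\pi2$ and off at $\omega(-w_i)-\frac\pi2$. Therefore

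$$n_{k+1}-n_k=\#\{i:\omega(w_i)\in I_k\}-\#\{i:\omega(-w_i)\in I_k\}.$$

By $A_1(\eta)$, the angle between $w_i$ and $-w_j$ is at least $\|w_i+w_j\|\ge2\eta$. Their phases thus differ by at least $2\eta/\Gamma>\lambda$, so no arc contributes to both counts. It follows that the algorithm outputs exactly one vector for each particle whose phase lies in $I_k$.

Fix such a particle $w_i$. It has mass at least $1/n$, so it is $r_J$-heavy. Some element of $\mathcal C_J\cup(-\mathcal C_J)$ makes an angle of at most $2R_J$ with it. By (3), their phases differ by at most $2\Gamma R_J\le\epsilon/(2\Gamma)$.

The output $v$ for $I_k$ has the phase closest to the midpoint of that arc. Hence

$$|\omega(v)-\omega(w_i)|\le\frac{\epsilon}{2\Gamma}+\lambda\le\frac\epsilon\Gamma.$$

The lower bound in (3) shows that the angle between $v$ and $w_i$ is at most $\epsilon$. Therefore $\|v-w_i\|\le\epsilon$. ∎
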